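# Risk-Neutral Equivalents of Risk-Averse Two-Stage Models with Fixed Complete Linear Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the objective of a risk-averse two-stage linear model coincides, as a function of the first-stage decision, with that of a risk-neutral model under another distribution. For an unchanged second stage we determine all complete recourse structures with full-dimensional dual polytope, and all law-invariant coherent risk measures, for which this is always possible. In dimension $s\ge2$ the dual polytope must be a simplex or have its vertices on $s$ rays. The risk measure must come from a distortion function whose differences alternate up to order $m$, the number of rays carrying dual vertices. We then admit larger second stages. For every such recourse structure, each smooth, strongly concave distortion has an exact risk-neutral reformulation whose second stage does not depend on the distribution. The conditional value-at-risk has none once $m\ge3$, even if all second-stage data may be random. We close with consequences for strong convexity.

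## 1 Introduction

In [CS18] Claus and Spürkel study the risk-averse two-stage problem
$$\min\{\rho[h(\xi)+\varphi(z-T\xi)]\mid \xi\in X\},\qquad \varphi(t)=\min\{q^\top y\mid Wy=t,\ y\ge0\},\tag{1}$$
where $z$ is an $s$-dimensional random vector with distribution $\mu$. The risk measure $\rho$ and the distribution enter only through
$$Q_\rho(x,\mu)=\rho[\varphi(z-x)],\qquad x=T\xi .$$
We keep their labels for the following conditions. A1 and A2 are assumed throughout, A6 only where stated.

- **A1** $\{Wy\mid y\ge0\}=\mathbb R^s$.
- **A2** $W^\top v<q$ for some $v$.
- **A6** $q>0$.

Their work builds on a result for the expectation.

**Theorem 1** ([S94, Theorem 2.2]). *Let $\mu$ have finite first moments and a density that is bounded away from zero on $V+B_\varepsilon(0)$, where $V$ is open and convex and $\varepsilon>0$. Then $Q_{\mathbb E}(\cdot,\mu)$ is strongly convex on $V$.*

This was extended to deviation measures in [CSS18], and to the conditional value-at-risk (CVaR) and distortion risk measures in [CS18]. Each extension required a new geometric analysis. Yet for every recourse function in the examples of [CS18], the CVaR functional is itself an expectation functional, taken under another distribution. We shall determine how far this phenomenon extends.

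From now on $\rho$ is a law-invariant coherent risk measure on $L^\infty$ of an atomless probability space $\Omega$, and $\mu$ has compact support.

**Definition 1.** A probability measure $\tilde\mu$ with finite first moments is a *risk-neutral equivalent* of $\mu$ if $Q_\rho(\cdot,\mu)-Q_{\mathbb E}(\cdot,\tilde\mu)$ is constant on $\mathbb R^s$.

The two models then have the same solutions for all $h$, $X$ and $T$. Conversely, equal solution sets for all linear $h$, with $X=\mathbb R^s$ and $T$ the identity, give equal subdifferentials and hence equivalence. Thus an equivalent exists precisely when optimal decisions cannot distinguish risk aversion from a change of beliefs.

The closest earlier reformulation is the change of measure of Liu and Shapiro [LS19]. It uses a saddle point of the dual representation of $\rho$, so the measure depends on the optimal solution and need not reproduce the objective elsewhere. The formula of Rockafellar and Uryasev [RU02] and polyhedral risk measures [ER05] also lead to expectations, at the price of additional first-stage variables. For $s=1$, Klein Haneveld, Stougie and van der Vlerk [KSV95] represent convex functions with suitable asymptotes as expected recourse functions. We know of no treatment of our question for $s\ge2$.

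Section 2 gives the complete classification (Theorem 2). In section 3 the risk-neutral model may have a larger second stage. This does not help for CVaR (Corollary 1), but it always suffices for smooth, strongly concave distortions (Theorem 4). Section 4 returns to strong convexity.

### 1.1 On the examples of Claus and Spürkel

As in [CS18], $Q_{\alpha CVaR}$ averages the worst fraction $\alpha$ of the outcomes. Let $F$ be the cdf of $\mu$.

**Example 1.** For $\varphi(t)=\max\{0,t\}$ and $\mu$ uniform on $(0,1)$ we have $Q_{\alpha CVaR}(x,\mu)=\frac1\alpha\int_{1-\alpha}^1(t-x)_+\,dt$. The uniform distribution on $(1-\alpha,1)$ is an equivalent. The affine behaviour found in [CS18, Example 4] occurs on $(0,1-\alpha)$, where the equivalent has no mass.

**Example 2.** For $\varphi(t)=\max\{0,t_1,t_2\}$ and CVaR, the distribution with cdf $(F-1+\alpha)_+/\alpha$ is an equivalent. This is a case of Lemma 3 below.

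**Example 3.** For $\varphi(t)=|t|$ and CVaR, an equivalent has the quantile function
$$\tilde F^{-1}(u)=\tfrac12\big(F^{-1}(\alpha u)+F^{-1}(1-\alpha+\alpha u)\big).\tag{2}$$
The calculation is in the appendix.

### 1.2 The geometry of the dual polytope

By A1 and A2, $P=\{v\mid W^\top v\le q\}$ is a polytope with nonempty interior. If $d_1,\dots,d_N$ are its vertices, then $\varphi(t)=\max_i d_i^\top t$. The maximum is attained only by $d_i$ on the interior of the full-dimensional cone $K_i=\{t\mid\varphi(t)=d_i^\top t\}$.

Two numbers govern our results. Let $m$ be the number of distinct rays $\mathbb R_{\ge0}d_i$ with $d_i\ne0$. Call a family of affinely independent vertices a *frame* if there is a sign $\sigma\in\{-1,1\}$ such that $\sigma\in\varphi(\operatorname{int}K_i)$ for each member $d_i$. Let $k$ be the largest cardinality of a frame.

**Lemma 1.**

1. *There is a frame of $s$ linearly independent vertices with $\sigma=1$, and $s\le k\le\min\{m,s+1\}$.*
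2. *If A6 holds, or if $P$ is a simplex with $m=s+1$, then $k=s+1$.*
3. *If $m\ge3$, then $k\ge3$.*

The elementary proof is deferred to the appendix.

### 1.3 Distortion functions of higher order

A *distortion function* is a concave, nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. A jump at $0$ is allowed. With $\bar g(u)=1-g(1-u)$, the associated risk measure is
$$\rho_g(Y)=\int_{\mathbb R}\Big(\mathbf 1_{\{\tau>0\}}-\bar g\big(\mathbb P(Y\le\tau)\big)\Big)\,d\tau ,\tag{3}$$
the mean of the distorted cdf. We write $Q_g$ for $Q_{\rho_g}$. CVaR corresponds to $\bar g(u)=(u-1+\alpha)_+/\alpha$.

**Definition 2.** The function $\bar g$ is *absolutely monotone of order $m$* if
$$\Delta_p^l\bar g(u):=\sum_{j=0}^l(-1)^{l-j}\binom lj\bar g(u+jp)\ge0$$
whenever $1\le l\le m$, $u\ge0$, $p>0$ and $u+lp\le1$.

For $m\le2$ this always holds. The next fact is known from the theory of copulas [Mo05, Re12]. A proof is included in the appendix.

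**Lemma 2.** *If $\bar g$ is absolutely monotone of order $m$ and $F$ is the cdf of a bounded random vector in $\mathbb R^m$, then so is $\bar g\circ F$.*

## 2 Equivalents with unchanged second stage

We begin with the construction.

**Lemma 3.** *Let $\bar g$ be absolutely monotone of order $m$. For every $\mu$ there is a bounded random vector $\zeta\in\mathbb R^N$ with*
$$Q_g(x,\mu)=\mathbb E\max_i(\zeta_i-d_i^\top x)\quad\text{for all }x.\tag{4}$$
*If $m=s$ or $P$ is a simplex, then $\mu$ has a risk-neutral equivalent.*

*Proof.* Let $r_1,\dots,r_m$ generate the rays and write $d_i=\lambda_ir_{j(i)}$ with $\lambda_i\ge0$. Let $F$ be the cdf of $Y=(r_j^\top z)_{j\le m}$, let $\tilde Y$ have cdf $\bar g\circ F$, and put $\zeta_i=\lambda_i\tilde Y_{j(i)}$. For given $x$ and $\tau$, the set
$$O=\{y\in\mathbb R^m\mid\lambda_iy_{j(i)}-d_i^\top x\le\tau\text{ for all }i\}$$
is empty or a lower orthant. Therefore
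$$\mathbb P\big(\max_i(\zeta_i-d_i^\top x)\le\tau\big)=\mathbb P(\tilde Y\in O)=\bar g\big(\mathbb P(Y\in O)\big)=\bar g\big(\mathbb P(\varphi(z-x)\le\tau)\big),$$
and (3) gives (4).

If $m=s$, the $r_j$ form a basis, and we define $\tilde z$ by $r_j^\top\tilde z=\tilde Y_j$. If $P$ is a simplex, we define $(\tilde z,\tilde c)$ by the regular linear system $d_i^\top\tilde z+\tilde c=\zeta_i$. In either case the law of $\tilde z$ is an equivalent. ∎

The converse statements use distributions under which $Q_\rho$ displays the behaviour of $\rho$ itself. Let $d_1,\dots,d_l$ be a frame with sign $\sigma$ and $l\ge2$. By affine independence there are $w_j\in\mathbb R^s$ and $c_j\in\mathbb R$ with
$$d_i^\top w_j=\delta_{ij}+c_j\qquad(1\le i,j\le l).\tag{5}$$
For a partition $A_1,\dots,A_l$ of $\Omega$ and a finitely valued random variable $Y$ with $\sigma Y>0$, set
$$G(y)=\rho\Big(Y+\sum_{i=1}^ly_i\mathbf 1_{A_i}\Big),\qquad D_iG(y)=G(y+\varepsilon e_i)-G(y).$$

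**Lemma 4.**

1. *There is a finitely supported $\mu$ such that*
$$G(y)=Q_\rho\Big(-\sum_jy_jw_j,\ \mu\Big)-\sum_jc_jy_j\quad\text{for }\|y\|_\infty<\delta.\tag{6}$$
*Here $\delta>0$ depends only on the frame, the $w_j$ and a lower bound for $|Y|$.*

2. *Let $\rho$ be given by (3) on finitely valued variables. Suppose that $\mathbb P(Y<\sigma)=u$, that $\mathbb P(\{Y=\sigma\}\cap A_i)=p$ for all $i$, and that $Y$ takes no other value on two different sets $A_i$. Then, for small $\varepsilon>0$,*
$$D_1\cdots D_lG(0)=(-1)^{l-1}\,\varepsilon\,\Delta_p^l\bar g(u).\tag{7}$$

*Proof.* Choose $t_i\in\operatorname{int}K_i$ with $\varphi(t_i)=\sigma$ and put $z=|Y|t_i$ on $A_i$. For small $y$ we have $z+\sum_jy_jw_j\in K_i$ on $A_i$. By (5), the value of $\varphi$ at this point is $Y+y_i+\sum_jc_jy_j$. This proves (6).

For the second part apply $D_1\cdots D_l$ under the integral (3). If $\tau\in(\sigma,\sigma+\varepsilon)$ and $y\in\{0,\varepsilon\}^l$, the probability in (3) equals $u+p\,\#\{i\mid y_i=0\}$. This interval contributes the right-hand side of (7). For almost every other $\tau$ the probability depends on at most one $y_i$, so the mixed difference vanishes. ∎

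**Theorem 2** (Existence of risk-neutral equivalents). *Let $\rho\ne\mathbb E$. If $s=1$, every $\mu$ has a risk-neutral equivalent. If $s\ge2$, the following are equivalent.*

- *(a) Every compactly supported $\mu$ has a risk-neutral equivalent.*
- *(b) Every finitely supported $\mu$ has one.*
- *(c) Every $\mu$ with a smooth, compactly supported density has one.*
- *(d) We have $m=s$ or $P$ is a simplex, and moreover $\rho=\rho_g$ with $\bar g$ absolutely monotone of order $m$.*

The sign conditions in step 3 below are, for a simplex, those of the Williams–Daly–Zachary theorem on random utility [McF81]. Step 4 is a variant of the fact that submodular coherent risk measures are comonotonic [CC18, WY26]. We prove it from the weaker local property available here.

*Proof.* For $s=1$ we follow [KSV95]. If $P=[a,b]$, the convex function $Q=Q_\rho(\cdot,\mu)$ has slope $-b$ to the left of the support of $\mu$ and slope $-a$ to its right. Hence $(Q'_++b)/(b-a)$ is the cdf of a measure $\tilde\mu$, and $Q_{\mathbb E}(\cdot,\tilde\mu)$ has right derivative $Q'_+$.

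Let $s\ge2$. By Lemma 3, (d) implies (a), which contains (b) and (c). Assume now (b) or (c).

*Step 1: two necessary conditions.* We claim that the following hold for every finitely valued $z$ with law $\mu$.

- **(N1)** There is an affine function on $\mathbb R^s$ with value $\rho(d_i^\top z)$ at $d_i$ for all $i$.
- **(N2)** Every finite inequality $\sum_j\gamma_jf(x_j)\ge0$ with $\sum_j\gamma_j=0$ that holds for all functions $f=\varphi(t-\cdot)$ also holds for $f=Q_\rho(\cdot,\mu)$.

First let $\mu$ be any compactly supported law with $Q_\rho(x,\mu)=\mathbb E\varphi(\tilde z-x)+c$. Then (N2) follows by integration. For $v\in\operatorname{int}K_i$ and $\lambda\ge0$, the number $\varphi(t+\lambda v)-\lambda d_i^\top v$ lies between $d_i^\top t$ and $\varphi(t)$. It equals $d_i^\top t$ for large $\lambda$, uniformly for bounded $t$. Taking $x=-\lambda v$ and $\lambda\to\infty$ gives $\rho(d_i^\top z)=d_i^\top\mathbb E\tilde z+c$, which is (N1).

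This proves the claim under (b). Under (c), apply it to $z+\varepsilon z'$, where $z'$ is independent of $z$ and has a smooth, compactly supported density. Both conditions survive the limit $\varepsilon\to0$, because $\rho$ is Lipschitz continuous on $L^\infty$.

*Step 2: the polytope.* Let $S$ be a fair random sign. By Kusuoka's theorem [Ku01, JST06], $\rho$ is a supremum of mixtures of CVaRs with levels $\alpha\in[0,1]$. Each CVaR with $\alpha<1$ is positive at $S$, and $\rho\ne\mathbb E$. Hence $\rho(S)>0$. Condition (N1) for $z=Sv$ shows that, for every $v$, the numbers $|d_i^\top v|$ are interpolated by an affine function of $d_i$.

Let $L=\mathbb Rr$, $\|r\|=1$, be a line containing a nonzero vertex. Choose $v\perp L$ with $d_i^\top v\ne0$ for all $d_i\notin L$. For small $\varepsilon$ the expression
$$\frac1{2\varepsilon}\Big(|d_i^\top(v+\varepsilon r)|+|d_i^\top(v-\varepsilon r)|-2|d_i^\top v|\Big)$$
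equals $\|d_i\|$ if $d_i\in L$ and $0$ otherwise. Thus some affine function $f_L$ takes these values at the vertices.

Suppose that $f_L(0)=0$ for all such lines. Each $f_L$ is then a linear form that vanishes on the other lines but not on $L$. The lines are therefore independent, and there are exactly $s$ of them. Since $f_L$ is positive at the nonzero vertices on $L$, these lie on one ray. So $m=s$.

Suppose instead that $f_L(0)\ne0$ for some $L$. Then $0$ is not a vertex, and $f_L$ has at most one zero on each line through the origin. Hence every vertex $d\notin L$ is the only vertex on its line $L'$. Since $f_{L'}$ vanishes at all other vertices, $d$ has coefficient zero in every affine dependence among the vertices. The line $L$ contains at most two vertices, so no nontrivial dependence exists. Thus $P$ is a simplex.

*Step 3: sign conditions.* If $m=s$, take the frame of Lemma 1(1), let the $w_j$ be its dual basis and put $c_j=0$. Every vertex is then a nonnegative multiple of a frame vertex. Otherwise $P$ is a simplex with $m=s+1$, and all its vertices form a frame by Lemma 1(2). In both cases, for every $t$,
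$$\varphi\Big(t+\sum_{j=1}^my_jw_j\Big)-\sum_{j=1}^mc_jy_j=\max_{j\le m}\psi_j(y_j)=\int_{\mathbb R}\Big(\mathbf 1_{\{\tau>0\}}-\prod_{j=1}^m\mathbf 1_{\{\psi_j(y_j)\le\tau\}}\Big)d\tau$$
with nondecreasing functions $\psi_j$. Each factor of the product is nonincreasing. By (N2) and (6), every function $G$ built from this frame satisfies
$$(-1)^{l-1}D_1\cdots D_lG\ge0\quad\text{near }0,\qquad 2\le l\le m.\tag{8}$$
The positive step lengths may differ between coordinates.

*Step 4: the risk measure is a distortion.* Define $g(\mathbb P(A))=\rho(\mathbf 1_A)$. Fix a partition $B_0,\dots,B_n$ of $\Omega$ and put
$$R(v)=\rho\Big(\sum_{j=0}^nv_j\mathbf 1_{B_j}\Big),\qquad U=\{v\mid v_0<v_j\text{ for all }j\ge1\}.$$
We claim that, near each $v\in U$ and for each $j\ge1$, the function $R$ is submodular in $(v_0,v_j)$ with the other coordinates fixed. By translation equivariance we may add a common constant to all entries of $v$.

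If $m\ge3$, give all entries the sign $\sigma$ in this way. Then use (8) with $l=2$, $A_1=B_0$, $A_2=B_j$ and $A_3$ the rest of $\Omega$.

If $m=s=2$, then in suitable coordinates
$$\varphi(t)=\max\{t_1,t_2,a_1t_1,a_2t_2\},$$
where either $a_1=a_2=0$, or $0<a_2\le a_1\le1$ and $a_2<1$. The derivative $(\partial_1+\partial_2)\varphi$ equals $1$ outside the negative quadrant. Inside it equals $a_2$ or $a_1$, and it passes from $a_2$ to $a_1$ as $t_1$ grows. It is thus nondecreasing in $t_1$. Consequently $\varphi(t+y_1e_1-y_0(1,1))$ is submodular in $(y_0,y_1)$.

Translate $v$ so that $v_1,\dots,v_n>0$, with $v_0=0$ if $a_2=0$ and $v_0<0$ otherwise. Put $z=v_je_1$ on $B_j$ and $z=v_ie_2$ on $B_i$ for $i\ne0,j$. On $B_0$ let $z$ be a point with $\varphi(z)=v_0$ at which only the vertex $a_2e_2$ is active. For small $y_0,y_1$,
$$\varphi\big(z+y_1e_1-y_0(1,1)\big)=\sum_iv_i\mathbf 1_{B_i}+y_1\mathbf 1_{B_j}+(1-a_2)y_0\mathbf 1_{B_0}-y_0 ,$$
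and (N2) gives the claim.

Let $\Psi$ be the right partial derivative of the convex function $R$ with respect to $v_0$. By the claim, $\Psi$ is nonincreasing in each of $v_1,\dots,v_n$ on $U$. It is also invariant under common translations and positive scaling. If $v,v'\in U$ and $v_0=v_0'=0$, then $\lambda v\ge v'$ for large $\lambda$, whence $\Psi(v)=\Psi(\lambda v)\le\Psi(v')$. By symmetry $\Psi$ is constant on $U$. Its value at $(0,1,\dots,1)$ is $\bar g(\mathbb P(B_0))$.

If $v_0<v_1$ are the two smallest values of a finitely valued $Y$, it follows that
$$\rho(Y)=\rho(\max\{Y,v_1\})-(v_1-v_0)\,\bar g\big(\mathbb P(Y=v_0)\big).$$
The functional (3) obeys the same recursion. Induction on the number of values, followed by uniform approximation, yields $\rho=\rho_g$.

*Step 5: the order.* Let $2\le l\le m$ and $u+lp\le1$. Let $Y=\sigma$ on a subset of probability $p$ of each of $A_1,\dots,A_l$. Let $Y=\sigma-\frac12$ with probability $u$ and $Y=\sigma+\frac12$ otherwise, both within $A_1$. Then (7) and (8) give $\Delta_p^l\bar g(u)\ge0$. The case $l=1$ is the monotonicity of $\rho$, and the case $l=2$ shows that $g$ is concave. This is (d). ∎

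Three comments are in order.

Firstly, under A6 the geometric condition says that $P$ is a simplex. For simple recourse $P$ is a box, which satisfies neither alternative in (d) if $s\ge2$. Every $\rho\ne\mathbb E$ then admits a distribution without an equivalent.

Secondly, the mean-upper-semideviation $\mathbb EY+\mathbb E(Y-\mathbb EY)_+$ of [CSS18] fails (d) for every recourse structure with $s\ge2$. For $Y$ uniform on $\{0,1,2\}$ it equals $4/3$, whereas its values on indicators would give $13/9$ in (3).

Thirdly, the equivalent can be sampled directly if $\bar g(u)=\sum_{n\ge1}\pi_nu^n$ with probabilities $\pi_n$. Draw $n$ with probability $\pi_n$, then draw independent scenarios $z_1,\dots,z_n$. If $P$ is a simplex and A6 holds, $\tilde z$ is the minimiser of $\max_j\varphi(z_j-\cdot)$.

## 3 CVaR based models and enlarged second stages

One may try to escape Theorem 2 by changing the second stage while keeping the first-stage variables.

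**Definition 3.** A *risk-neutral representation of size $M$* of a function $Q$ on $\mathbb R^s$ is a random function $f$, almost surely a maximum of $M$ affine functions, such that $f(x)$ is integrable and $Q(x)=\mathbb Ef(x)$ for all $x$.

This covers every risk-neutral two-stage linear model with finite, integrable recourse costs, even if costs, recourse matrix, technology matrix and right-hand side are all random. With $n_2$ second-stage variables there are at most $2^{n_2}$ bases, and hence at most that many affine pieces.

**Theorem 3** (Lower bound on the size). *Let $g$ be a distortion function, $3\le l\le k$, $n\in\mathbb N$, $u\ge0$, $p>0$ and $u+nlp\le1$. There is a distribution $\mu$ with at most $nl+2$ atoms such that the size $M$ of every risk-neutral representation of $Q_g(\cdot,\mu)$ satisfies*
$$\sum_{J\in\{0,\dots,n-1\}^l}\big|\Delta_p^l\bar g(u+p|J|)\big|\le2^{l-2}\binom Ml,\qquad |J|=j_1+\dots+j_l.\tag{9}$$
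*For $l=3$ the sum is also at most $4M$.*

The idea is to produce $n^l$ points at which $l$ scenarios have equal costs. A function with $M$ pieces can have a nonzero mixed difference at only a bounded number of them.

*Proof.* Take a frame $d_1,\dots,d_l$. Choose $w_1,\dots,w_{l-1}$ with $(d_i-d_l)^\top w_j=\delta_{ij}$ for $i<l$, and put $w_l=-w_1-\dots-w_{l-1}$. Then (5) holds for suitable $c_j$. Fix $\delta\le\frac18$ such that (6) is valid on $C=(-\delta,\delta)^l$ whenever $|Y|\ge\frac12$.

*Step 1: the distribution.* For each $i\le l$ choose $v_{i,0}<\dots<v_{i,n-1}$ in $(\sigma-\delta,\sigma+\delta)$. Make the choice generic, so that no nonzero difference $v_{i,j}-v_{i,j'}$ occurs for two different indices $i$. Let $Y$ take each value $v_{i,j}$ with probability $p$ within $A_i$. Within $A_1$, let it also take the value $\sigma-\frac12$ with probability $u$ and the value $\sigma+\frac12$ with the remaining probability. Let $G$ and $\mu$ be as in Lemma 4.

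For $J=(j_1,\dots,j_l)$ put $y^J=(\sigma-v_{i,j_i})_{i\le l}\in C$. By genericity, no two of these points differ by a multiple of $(1,\dots,1)$. Moreover, $Y+\sum_iy_i^J\mathbf 1_{A_i}$ satisfies the hypothesis of Lemma 4(2), with probability $u+p|J|$ below $\sigma$. Hence
$$|D_1\cdots D_lG(y^J)|=\varepsilon\,|\Delta_p^l\bar g(u+p|J|)|\tag{10}$$
for small $\varepsilon$.

The order of the values of $Y+\sum_iy_i\mathbf 1_{A_i}$ changes only on finitely many hyperplanes of the form $y_i-y_{i'}=\text{const}$. They cut $C$ into cells on which $G$ is affine. Choose $\delta'<\delta$ and a small $\varepsilon<\delta-\delta'$ such that each cube $C_J=y^J+(-2\varepsilon,2\varepsilon)^l$ lies in $C'=[-\delta',\delta']^l$ and meets only hyperplanes passing through $y^J$.

*Step 2: the realisations inherit these cells.* Given a representation $f$, put
$$\hat f(y)=f\Big(-\sum_jy_jw_j\Big)-\sum_jc_jy_j .$$
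Then $\mathbb E\hat f=G$ on $C$. The function $\hat f$ is a maximum of $M$ affine functions. Their gradients have the same coordinate sum, because $\sum_jw_j=0$.

For rational points $y,y'$ of one cell, $\hat f(y)+\hat f(y')-2\hat f(\frac{y+y'}2)$ is nonnegative and has mean zero. Thus $\hat f$ is almost surely affine on every cell. Fix such a realisation.

When a wall between two cells in a hyperplane $y_i-y_{i'}=\text{const}$ is crossed towards larger $y_i-y_{i'}$, the gradient of $\hat f$ jumps by a nonnegative multiple of $e_i-e_{i'}$. Therefore, for $i\ne i'$, the distributional derivative $\partial_i\partial_{i'}\hat f$ is a nonpositive measure on $C$. It is carried by the walls of this type with a nonzero jump.

*Step 3: the magnitude of one difference.* By convexity and step 2, $D_1\hat f$ is nondecreasing in $y_1$ and nonincreasing in the other coordinates. Its oscillation on $C'$ is therefore
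$$\omega=D_1\hat f(y^+)-D_1\hat f(-y^+),\qquad y^+=\delta'(1,-1,\dots,-1).$$
Monotonicity and translation equivariance of $\rho_g$ give $0\le D_1G\le\varepsilon$. Consequently
$$|D_1\cdots D_l\hat f(y^J)|\le2^{l-2}\omega,\qquad\mathbb E\omega\le\varepsilon.\tag{11}$$

*Step 4: the number of nonzero differences.* Suppose that $D_1\cdots D_l\hat f(y^J)\ne0$. Then none of the measures $\partial_i\partial_{i'}\hat f$, $i\ne i'$, vanishes on $C_J$. Every cell meeting $C_J$ has $y^J$ in its closure. So the subdifferential $\partial\hat f(y^J)$ contains a segment parallel to each $e_i-e_{i'}$, and it has dimension $l-1$.

It follows that $l$ pieces with affinely independent gradients are active at $y^J$. These pieces agree only on the line $y^J+\mathbb R(1,\dots,1)$, which determines $J$. Hence at most $\binom Ml$ indices $J$ give a nonzero difference.

For $l=3$ these subdifferentials are convex polygons in one plane, with corners among the $M$ gradients. Their relative interiors are disjoint, since an overlap would force $y^J-y^{J'}$ to be orthogonal to that plane, by monotonicity of $\partial\hat f$. Each polygon has angle sum at least $\pi$, and all angles together add up to at most $2\pi M$. So there are at most $2M$ such indices.

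Now sum (10) over $J$, use $G=\mathbb E\hat f$, and insert (11) and these counts. ∎

**Corollary 1** (Dichotomy for CVaR). *Let $0<\alpha<1$. If $m\le2$, every $\mu$ has a risk-neutral equivalent for CVaR. If $m\ge3$, then for every $n$ there is a distribution $\mu$ with at most $3n+2$ atoms such that each risk-neutral representation of $Q_{\alpha CVaR}(\cdot,\mu)$ has size*
$$M\ge\frac n8\,\min\Big\{\frac12,\frac{1-\alpha}\alpha\Big\}.$$

*Proof.* If $m\le2$, then $s=1$ or $m=s=2$, and Theorem 2 applies. If $m\ge3$, Lemma 1(3) permits $l=3$ in Theorem 3. Put $\theta=\min\{\alpha/2,1-\alpha\}$, $p=\theta/n$ and $u=1-\alpha-\theta$. There are $n(n+1)/2$ indices with $|J|=n-1$, and each contributes $|\Delta_p^3\bar g(1-\alpha-p)|=p/\alpha$. Thus $n\theta/(2\alpha)\le4M$. ∎

The case $m\ge3$ includes all models with $s\ge3$, and all models with $s=2$ that satisfy A6. In these models no second stage of bounded size can replace the threshold variable of [RU02]. The obstruction is the lack of smoothness of the distortion function.

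**Corollary 2.** *Suppose that, for one fixed $M$, the function $Q_g(\cdot,\mu)$ has a risk-neutral representation of size $M$ for every finitely supported $\mu$. Then the $k$-th distributional derivative of $g$ is a locally finite signed measure on $(0,1)$.*

*Proof.* For $k\le2$ this follows from concavity. Let $k\ge3$, fix $u\ge0$ and $\theta>0$ with $u+k\theta\le1$, and use (9) with $l=k$ and $p=\theta/n$. For $n/2\le j<n$ there are $\binom{j+k-1}{k-1}\ge(n/2)^{k-1}/(k-1)!$ indices with $|J|=j$. Hence
$$p^{1-k}\sum_{n/2\le j<n}|\Delta_p^k\bar g(u+jp)|\le c$$
with $c$ independent of $n$. Let $\chi$ be a smooth function with compact support in $(u+\theta/2,u+\theta)$. Summation by parts gives
$$p^{1-k}\sum_j\chi(u+jp)\,\Delta_p^k\bar g(u+jp)\longrightarrow(-1)^k\int\chi^{(k)}\bar g\qquad(n\to\infty).$$
The limit is at most $c\|\chi\|_\infty$ in absolute value, so $\bar g^{(k)}$ is a finite measure on this interval. Such intervals cover $(0,1)$. ∎

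### 3.1 Smooth distortion functions

Polynomial distortions are classically expressed as expected weighted order statistics, as for the risk measure MINVAR of [CM09]. We combine this idea with Lemma 3, which absorbs the error of a polynomial approximation exactly.

**Theorem 4** (Exact reformulation with fixed recourse). *Assume that $\bar g$ is absolutely monotone of order $m$, or that $g\in C^m[0,1]$ and $g''<0$ on $[0,1]$. Then there are $\tilde s\ge s$ and a recourse function $\tilde\varphi$ on $\mathbb R^{\tilde s}$ satisfying A1 and A2, both depending only on $\varphi$ and $g$, with the following property. For every $\mu$ there are a bounded random vector $\tilde z\in\mathbb R^{\tilde s}$ and a constant $c$ such that*
$$Q_g(x,\mu)=\mathbb E\,\tilde\varphi\big(\tilde z-(x,0)\big)+c\quad\text{for all }x\in\mathbb R^s.$$

*Proof.* It suffices to find $b_1,\dots,b_M\in\mathbb R^s$, independent of $\mu$ and including the vertices of $P$, such that
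$$Q_g(x,\mu)=\mathbb E\max_{j\le M}(\zeta_j-b_j^\top x)\tag{12}$$
for some bounded $\zeta$. Indeed, we can append coordinates to the $b_j$ to obtain affinely independent $\tilde b_j\in\mathbb R^{M-1}$. Write their convex hull as $\{v\mid\tilde W^\top v\le\tilde q\}$, which defines $\tilde\varphi$. Then solve $\tilde b_j^\top\tilde z+\tilde c=\zeta_j$ and put $c=\mathbb E\tilde c$.

Under the first assumption, (12) is Lemma 3. Under the second we may therefore suppose that $m\ge3$. Put $\varepsilon=\frac14\min\bar g''$. By the Weierstrass theorem there is a polynomial $H$ with $H(0)=0$, $H'(0)=\bar g'(0)$ and
$$|H^{(j)}(u)-\bar g^{(j)}(u)+\varepsilon e^u|\le\varepsilon/2\qquad(0\le u\le1,\ 2\le j\le m).$$
Then $H''>0$ on $[0,1]$, since $e+\frac12<4$. Moreover, the derivatives of $\bar g-H$ of orders $2,\dots,m$ are positive. Thus
$$\bar g=H+\lambda\bar g_1,$$
where $\lambda=1-H(1)>0$ and $g_1$ is a distortion function with $\bar g_1$ absolutely monotone of order $m$.

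Write $H(u)=\sum_{j=0}^n\beta_j\binom nju^j(1-u)^{n-j}$. By a theorem of Bernstein (see [PR00]), a polynomial that is positive on $[0,1]$ has nonnegative coefficients in the Bernstein basis of every sufficiently high degree. Applied to $H''$, this shows that for large $n$ the sequence $\gamma_j=\beta_j-\beta_{j-1}$ is nondecreasing. Also $\beta_0=0$ and $\gamma_1=H'(0)/n\ge0$.

If $Y_{(1)}\le\dots\le Y_{(n)}$ are the order statistics of independent copies of $Y$, then
$$H\big(\mathbb P(Y\le\tau)\big)=\sum_{j=1}^n\gamma_j\,\mathbb P(Y_{(j)}\le\tau).$$
Let $z_1,\dots,z_n$ be independent copies of $z$, and let $\zeta'$ be given by Lemma 3 for $g_1$. Formula (3) and the rearrangement inequality yield
$$Q_g(x,\mu)=\mathbb E\Big[\max_\pi\sum_{j=1}^n\gamma_j\varphi(z_{\pi(j)}-x)+\lambda\max_i(\zeta_i'-d_i^\top x)\Big],$$
where $\pi$ runs through all permutations. This has the form (12), with the finitely many vectors $\lambda d_{i_0}+\sum_j\gamma_jd_{i_j}$ as the $b_j$. They include the vertices of $P$, because $\lambda+\sum_j\gamma_j=1$. ∎

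If $P$ is a simplex or $m=s$, then $k=m$, and the order of differentiability in Theorem 4 is optimal for $m\ge3$. Indeed, Corollary 2 excludes every $g\in C^{m-1}$ whose last derivative has unbounded variation on a compact subinterval of $(0,1)$. For other polytopes a gap between the orders $k$ and $m$ may remain, and we leave it open.

We now go through the remaining nonlinear distortion functions listed in [CS18].

For the Proportional Hazard family, $\bar g(u)=1-(1-u)^\gamma$ with $0<\gamma<1$ has nonnegative Taylor coefficients. It is absolutely monotone of every order. Equivalents always exist if $m=s$ or $P$ is a simplex, and Theorem 4 applies to every recourse structure with $\tilde s=N-1$.

For the Lookback distortion $g(t)=t^\gamma(1-\gamma\ln t)$ with $0<\gamma\le1$, we find $\bar g'(u)=\gamma^2(1-u)^{\gamma-1}\ln\frac1{1-u}$. This is a product of power series with nonnegative coefficients, so the same conclusions hold.

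For the concave Wang Transform, $\bar g(u)=\Phi(\Phi^{-1}(u)-\beta)$ with $\beta>0$ and the standard normal cdf $\Phi$. Here $\bar g'(u)=\exp(\beta\Phi^{-1}(u)-\beta^2/2)$. As $u\to0$ we have $\bar g'(u)\to0$ and $\bar g'(u)/u\to\infty$, so $\bar g'$ is not convex. Equivalents therefore exist for all $\mu$ exactly when $m\le2$. Whether an enlarged second stage helps is not decided by our results, since $g$ is not smooth at the endpoints.

Every order occurs as a threshold. The function $\bar g(u)=u^\gamma$, $\gamma\ge1$, is absolutely monotone of order $m$ if and only if $\gamma$ is an integer or $\gamma>m-1$.

## 4 Strong convexity

Whenever an equivalent exists, the risk-neutral theory applies directly.

**Corollary 3.** *Let $V$ be open and convex. If $\mu$ has a risk-neutral equivalent that dominates a positive multiple of Lebesgue measure on $V+B_\varepsilon(0)$, then $Q_\rho(\cdot,\mu)$ is strongly convex on $V$.*

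*Proof.* The equivalent is a mixture, with positive weight, of the uniform distribution on $V+B_\varepsilon(0)$ and another distribution. The first contributes a strongly convex function by Theorem 1, and the second a convex one. ∎

In Example 2, let $\mu$ be uniform on the unit square. The equivalent has density $1/\alpha$ on $\{t\in(0,1)^2\mid t_1t_2>1-\alpha\}$. Hence $Q_{\alpha CVaR}$ is strongly convex near every point of this set, although A6 fails.

The equivalent can also be much more regular than $\mu$. This gives strong convexity in situations that cannot be reached through a single CVaR level, which is the route taken in [CS18].

**Example 4.** Let $\varphi(t)=|t|$, and let $\mu_1$ be the law of $\sum_{j\ge1}\epsilon_j4^{-j}$ with independent fair digits $\epsilon_j\in\{0,1\}$. Let $\mu_2$ be its image under $t\mapsto2t$, and put $\mu=\frac12(\mu_1+\mu_2)$. This measure is atomless and its support is nowhere dense. Its quantile function is thus strictly increasing and jumps in every interval, and the same holds for (2). The second derivative of $Q_{\mathbb E}(\cdot,\tilde\mu)$ is $2\tilde\mu$. So for every $\alpha\in(0,1]$, each interval has a subinterval on which $Q_{\alpha CVaR}(\cdot,\mu)$ is affine.

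Now take $\bar g_2(u)=u^2$. With an independent copy $z'$ of $z$,
$$Q_{g_2}(x,\mu)=\mathbb E\max\{|z-x|,|z'-x|\}=\mathbb E\Big|\frac{z+z'}2-x\Big|+\tfrac12\mathbb E|z-z'| .$$
Since $\mu_1*\mu_2$ is uniform on $[0,1]$, the law of $(z+z')/2$ dominates Lebesgue measure on $[0,\frac12]$. Hence $Q_{g_2}(\cdot,\mu)$ is $2$-strongly convex there.

More generally, let $g(t)+\frac\kappa2t^2$ be concave for some $\kappa>0$. Then $\bar g-\frac\kappa2\bar g_2$ is convex and nondecreasing, so $Q_g-\frac\kappa2Q_{g_2}$ is convex. Thus $Q_g(\cdot,\mu)$ is $\kappa$-strongly convex on $[0,\frac12]$, although $\mu$ is singular and no CVaR functional is strongly convex on any interval.

## 5 Appendix

### Example 3: Details

The function $|F^{-1}(\cdot)-x|$ is first nonincreasing and then nondecreasing. Its largest values therefore occupy a set $(0,\alpha w)\cup(1-\alpha+\alpha w,1)$, and
$$Q_{\alpha CVaR}(x,\mu)=\max_{0\le w\le1}\Big\{\int_0^w\big(x-F^{-1}(\alpha u)\big)du+\int_w^1\big(F^{-1}(1-\alpha+\alpha u)-x\big)du\Big\}.$$
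Up to a constant this equals
$$-x+2\max_w\int_0^w\big(x-\tilde F^{-1}(u)\big)du=-x+2\,\mathbb E(x-\tilde z)_+=\mathbb E|\tilde z-x|-\mathbb E\tilde z .$$

### Proof of Lemma 1

(1) We have $1\in\varphi(\operatorname{int}K_i)$ exactly when $d_i$ is a nonzero vertex of $P_0=\operatorname{conv}(P\cup\{0\})$. These vertices span $\mathbb R^s$. A frame contains neither the origin nor two vertices on one ray, which gives $k\le m$. Affine independence gives $k\le s+1$.

(2) Under A6 we have $0\in\operatorname{int}P$, so all vertices of $P$ are nonzero vertices of $P_0$.

Now let $P$ be a simplex with $m=s+1$, and write $0=\sum_j\lambda_jd_j$ with $\sum_j\lambda_j=1$. If at most one $\lambda_j$ were positive and at most one negative, a vertex would be zero or two vertices would share a ray. Hence two of the $\lambda_j$ have the same strict sign $\sigma$.

For each $i$ we can then choose $a_j>0$, $j\ne i$, with $\sum_{j\ne i}\lambda_ja_j=\sigma$. The vector with entries $y_i=\sigma$ and $y_j=\sigma-a_j$ satisfies $\sum_j\lambda_jy_j=0$, so it equals $(d_j^\top t)_j$ for some $t$. This point lies in $\operatorname{int}K_i$, and $\varphi(t)=\sigma$.

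(3) By (1) only $s=2$ needs attention, and we may assume that $P_0$ has just two nonzero vertices. In suitable coordinates $P_0=\operatorname{conv}\{0,e_1,e_2\}$. Since $m\ge3$, the polygon $P$ has a vertex $d_i$ off the axes, and so $0\notin P$. This vertex is not a vertex of $P_0$, whence $\varphi<0$ on $\operatorname{int}K_i$.

On each axis, the point of $P$ nearest to the origin is a vertex. For large $\lambda$ it is the only active vertex at $(-1,-\lambda)$ or $(-\lambda,-1)$ respectively, and the value is negative. These three vertices form a frame with $\sigma=-1$. ∎

### Proof of Lemma 2

The function $\bar g$ is continuous on $[0,1)$, with $\bar g(0)=0$ and $\bar g(1)=1$. So $\bar g\circ F$ is right-continuous, and it equals $0$ or $1$ wherever $F$ does. It remains to show that its increment over any box $(a,b]$ is nonnegative.

Let $Y$ have cdf $F$, and define on $[0,1]^m$
$$\Pi(y)=\mathbb E\prod_{i=1}^m\big(\mathbf 1_{\{Y_i\le a_i\}}+y_i\mathbf 1_{\{a_i<Y_i\le b_i\}}\big).$$
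This polynomial has nonnegative coefficients and values in $[0,1]$. At the corners of the cube it takes the values of $F$ at the corners of the box.

The Bernstein polynomials $H_n$ of $\bar g$ have nonnegative derivatives of orders $1,\dots,m$, because these are nonnegative combinations of the differences $\Delta_{1/n}^l\bar g$. By the chain and product rules, $\partial_1\cdots\partial_m(H_n\circ\Pi)\ge0$. Integrating over the cube shows that the increment of $H_n\circ F$ is nonnegative. Finally, $H_n\to\bar g$ pointwise on $[0,1]$. ∎

## References

[CC18] A. Chateauneuf, B. Cornet: Choquet representability of submodular functions. Math. Program. 168 (2018).

[CM09] A. Cherny, D. Madan: New measures for performance evaluation. Rev. Financ. Stud. 22 (2009).

[CS18] M. Claus, K. Spürkel: Strong convexity for risk-averse two-stage models with fixed complete linear recourse. arXiv:1812.08109 (2018).

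[CSS18] M. Claus, R. Schultz, K. Spürkel: Strong convexity in risk-averse stochastic programs with complete recourse. Comput. Manag. Sci. 15 (2018).

[ER05] A. Eichhorn, W. Römisch: Polyhedral risk measures in stochastic programming. SIAM J. Optim. 16 (2005).

[JST06] E. Jouini, W. Schachermayer, N. Touzi: Law invariant risk measures have the Fatou property. Adv. Math. Econ. 9 (2006).

[KSV95] W. K. Klein Haneveld, L. Stougie, M. H. van der Vlerk: On the convex hull of the simple integer recourse objective function. Ann. Oper. Res. 56 (1995).

[Ku01] S. Kusuoka: On law invariant coherent risk measures. Adv. Math. Econ. 3 (2001).

[LS19] R. P. Liu, A. Shapiro: Risk neutral reformulation approach to risk averse stochastic programming. arXiv:1901.01302 (2019).

[McF81] D. McFadden: Econometric models of probabilistic choice. In: Structural Analysis of Discrete Data with Econometric Applications. MIT Press (1981).

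[Mo05] P. M. Morillas: A method to obtain new copulas from a given one. Metrika 61 (2005).

[PR00] V. Powers, B. Reznick: Polynomials that are positive on an interval. Trans. Amer. Math. Soc. 352 (2000).

[Re12] P. Ressel: Functions operating on multivariate distribution and survival functions, with applications to classical mean-values and to copulas. J. Multivariate Anal. 105 (2012).

[RU02] R. T. Rockafellar, S. Uryasev: Conditional value-at-risk for general loss distributions. J. Bank. Finance 26 (2002).

[S94] R. Schultz: Strong convexity in stochastic programs with complete recourse. J. Comput. Appl. Math. 56 (1994).

[WY26] R. Wang, J. Yu: Submodular risk measures. arXiv:2603.01232 (2026).
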